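# Universality of random Gromov-Wasserstein and CO-Optimal Transport problems, and long runs of their solvers

Claude

*Autonomous unpublished manuscript*

**Summary of the contributions.** The Gromov-Wasserstein distance (GW) is usually computed by conditional gradient, and CO-Optimal Transport (COOT) by block coordinate descent. Both solvers are fast in practice, and it is natural to expect that noise in the data rules out long runs. We prove that it does not, even when the data are nothing but noise.

- Between two independent $n\times n$ Gaussian matrices, both problems are *universal*. Prescribe a quadratic function of $n^{c}$ variables (bi-affine for COOT). With high probability it is reproduced, up to an exponentially small error, on a face of the coupling polytope that the solver cannot leave (Theorem 1).
- Consequently, with high probability, there is an initialization from which the solver visits $\exp(\Omega(n^{c}))$ distinct permutations (Theorem 2). This also holds for GW between random metric spaces.
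- Hence neither solver has polynomial smoothed complexity, at any noise level (Corollary 1).

## 1 Introduction

Optimal transport between incomparable spaces leads to non-convex problems. GW [1] is a quadratic program over couplings and is NP-hard [2]. COOT [3] is a bilinear program with one coupling for the samples and one for the features. The thesis of Vayer [4, Chapters 3 and 5] reduces each of them to a sequence of linear transport problems, by conditional gradient (CG) for GW and by block coordinate descent (BCD) for COOT. Essentially the same procedures are known as FAQ in graph matching [5] and as mountain climbing in bilinear programming [6].

The cost of one iteration is well understood, but the number of iterations is not. The guarantees given in [4] are that BCD stops after finitely many steps and that the CG gap decreases as $O(1/\sqrt t)$ [7]. They leave open whether the solvers settle on a matching in polynomial time on typical data.

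**Smoothed analysis of local methods.** The standard way to answer such a question is to add Gaussian noise to the input and to bound the longest run over all initializations [8]. This gives polynomial bounds for $k$-means [9] and for single-vertex flips in Max-Cut on complete graphs [10].

The closest negative result is due to Michel and Scott [11]. They tune local gains with random subset sums and obtain superpolynomial runs of 3-FLIP for Max-Cut. Their graph is sparse and specially designed, and their moves are chosen adversarially. They leave dense instances and greedy rules open for that algorithm. Rademacher and Shu [12] show that condition numbers used in the convex theory of Frank-Wolfe methods can be exponentially bad for random polytopes, but this is not a lower bound on iterations.

**Contributions.** We obtain long runs with no designed instance and no freedom in the moves. The data are i.i.d., and every step goes to the unique solution of the linear subproblem. To the best of our knowledge, no superpolynomial lower bound was known for either solver on random or perturbed data. The bound follows from a structural theorem on the loss, which also produces local minima that split mass.

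The proof uses quiet planting [13, 14] and the truncated second moment of Wu, Xu and Yu [15] for correlated Gaussian matrices. Second moments have also been used to find stable local optima on the hypercube [16, 17]. The new ingredient is a planted model with *reduced variance* in selected directions. It makes the planted permutation stable and fixes the loss on a whole face, while remaining indistinguishable from pure noise.

Section 2 sets up the problems, Section 3 states the results, and Section 4 discusses their limits. The longer proofs are postponed to Section 5.

## 2 GW and COOT between Gaussian matrices

### 2.1 Problems and solvers

All weights are uniform, so a coupling is $\pi=P/n$ with $P$ doubly stochastic. The two losses are
$$\sum_{i,j,k,l}(C_{ik}-C'_{jl})^2\pi_{ij}\pi_{kl}\quad\text{(GW)},\qquad \sum_{i,j,k,l}(X_{ik}-X'_{jl})^2\pi^s_{ij}\pi^v_{kl}\quad\text{(COOT)}.$$

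An iteration of **CG** minimizes the linearized loss over all couplings, then performs an exact line search towards the minimizer. **BCD** alternately minimizes over $\pi^s$ and over $\pi^v$. Both run in exact arithmetic, as long as the loss decreases.

Throughout, $r$ is the largest even integer with $r\le n^{1/400}$. We consider two random models.

- **GW model.** The matrices $C,C'\in\mathbb R^{n\times n}$ are symmetric with zero diagonal. Their entries above the diagonal are i.i.d. $\mathcal N(a,\sigma^2)$, where $\sigma>0$ and $0\le a\le r\sigma$.
- **COOT model.** The entries of $X,X'\in\mathbb R^{n\times n}$ are i.i.d. $\mathcal N(0,1)$.

**Example.** The case $a=0$ gives two random weighted graphs. If $a=1$ and $1/r\le\sigma\le1/(10\sqrt{\log n})$, then with high probability all off-diagonal entries lie in $[0.7,1.3]$. In that case $C$ and $C'$ are distance matrices.

### 2.2 A common formulation

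Let $\Omega$ consist of $b$ blocks of $n$ points, with $b=1$ for GW and $b=2$ for COOT. The *edges* are all pairs of distinct points if $b=1$, and all pairs with one point in each block if $b=2$. Their number is $N=bn^2/2+O(n)$. Let $\mathfrak S$ be the group of permutations preserving each block, and let $\mathcal P$ be the convex hull of its permutation matrices.

For GW, set $\kappa=a/\sigma$ and write
$$C=a\mathbf 1\mathbf 1^\top-\sigma(\kappa I+G),\qquad C'=a\mathbf 1\mathbf 1^\top-\sigma(\kappa I+H).$$
For COOT, set $\kappa=0$, $P=n\operatorname{Diag}(\pi^s,\pi^v)$ and
$$G=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad H=\begin{pmatrix}0&X'\\X'^\top&0\end{pmatrix}.$$

In both cases $G$ and $H$ carry independent standard Gaussians on the edges and vanish elsewhere. With $\langle\cdot,\cdot\rangle$ the Frobenius product, define
$$B(P,Q)=\langle(\kappa I+G)P(\kappa I+H),Q\rangle,\qquad F(P)=B(P,P).$$
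The form $B$ is symmetric. Expanding the square and using the marginal constraints shows that, on $\mathcal P$, the loss is a constant minus a positive multiple of $F$. The solvers therefore maximize $F$, and the linear subproblem at $P$ is to maximize $B(P,\cdot)$.

## 3 Universality and its consequences

### 3.1 Every small quadratic problem appears on a face

**Definition (Trap).** A *trap* is a face of $\mathcal P$ with an affine bijective parametrization $z\in[0,1]^r\mapsto P(z)$ such that, for every $z$, all maximizers of $B(P(z),\cdot)$ over $\mathcal P$ lie in the face. If $b=2$, the first $r/2$ coordinates must act only on $\pi^s$ and the others only on $\pi^v$. The *coefficients* of the trap are the vector $\tilde\ell$ and the symmetric matrix $\tilde W$ such that
$$F(P(z))=F(P(0))+2\tilde\ell^\top z+z^\top\tilde Wz .$$

A solver started in a trap never leaves it. We call $(\ell,W)\in\mathbb R^r\times\mathbb R^{r\times r}$ *admissible* if all entries lie in $[-1,1]$, $W$ is symmetric and, when $b=2$, the two diagonal blocks of $W$ vanish.

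**Theorem 1 (Universality).** *Fix $\varepsilon>0$ and let $(\ell,W)$ be deterministic and admissible. In both models, with probability $1-o(1)$, there is a trap such that:*

1. *its coefficients differ from $(\ell,W)$ by at most $5^{-r}$ in every entry;*
2. *$F(P(0))$ is at least $1-\varepsilon$ times the maximum of $F$ over the vertices of $\mathcal P$.*

*The term $o(1)$ is uniform in $\ell$, $W$ and $\kappa$.*

The proof occupies Sections 5.2 to 5.6. Its starting point is that a correlation $\rho$ between $G$ and a random relabeling of $H$ is undetectable when $\rho^2=\gamma\log n/n$ with $\gamma<4$ [15]. Such a correlation gives each point a score of about $\sqrt{\gamma n\log n}$ with its planted partner. This alone does not give stability, because the scores fluctuate on the same scale.

We therefore remove most of the variance of these scores. We also remove almost all the variance of the coefficients of one face, and we center these coefficients at $(\ell,W)$. A slight rescaling of the other directions makes the second moment of the likelihood ratio tend to one, after truncation.

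### 3.2 Long runs of the solvers

We apply Theorem 1 to a slow problem on the cube. Symmetric threshold networks with exponential transients are classical [18, 19]. We need a positive semi-definite version, proved in Section 5.1.

**Lemma 1 (A slow quadratic).** *Let $k\ge0$, $d=3k+1$ and $h=57^k$. There are $\ell\in(\mathbb Z+\frac12)^d$ and a positive semi-definite $W\in\mathbb Z^{d\times d}$, with entries at most $h$ in absolute value, with the following property. Define $T:\{0,1\}^d\to\{0,1\}^d$ by $T(z)_i=1$ if and only if $(\ell+Wz)_i>0$. Then the orbit of $0$ first reaches a fixed point after $2^{k+2}-3$ steps.*

**Theorem 2 (Long runs on Gaussian data).** *With probability $1-o(1)$:*

1. *in the GW model, there is a permutation from which CG performs at least $2^{r/3}$ iterations, each ending at a new permutation;*
2. *in the COOT model, there is a pair of permutations from which BCD performs at least $2^{r/6}$ updates.*

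*Along these runs every linear subproblem has a unique solution and the loss strictly decreases.*

*Proof.* For GW, take the largest $k$ with $3k+1\le r$. Pad the pair of Lemma 1 to dimension $r$, with $\ell_i=-\frac12$ and zero rows and columns in $W$. Apply Theorem 1 to $(\ell,W)/h$. Since $h\le4^r$, the entries of $h(\tilde\ell,\tilde W)$ are within $\theta=1/(8r)$ of those of $(\ell,W)$ for large $n$.

Let $z$ be a vertex of the cube. Each coordinate of $h(\tilde\ell+\tilde Wz)$ has the sign of the corresponding coordinate of $\ell+Wz$, and modulus at least $\frac12-(r+1)\theta$. Since the face is a trap, the unique solution of the linear subproblem at $P(z)$ is $P(T(z))$.

Suppose that $u=T(z)-z$ has $p\ge1$ non-zero coordinates. For $s\in[0,1]$,
$$\frac h2\,\frac{\mathrm d}{\mathrm ds}F(P(z+su))\ \ge\ p\left(\tfrac12-(r+1)\theta\right)+s\left(u^\top Wu-p^2\theta\right)\ \ge\ \frac p8 .$$
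The line search thus takes the full step, and CG follows the orbit of $0$.

For COOT, build $(\ell,W)$ in the same way in dimension $r/2$, and apply Theorem 1 to
$$\frac1h\begin{pmatrix}\ell\\ \ell\end{pmatrix},\qquad\frac1h\begin{pmatrix}0&W\\W&0\end{pmatrix}.$$
By the same sign argument, the updates are $z^s\leftarrow T(z^v)$ and $z^v\leftarrow T(z^s)$. Starting from $P(0)$, the $j$-th update produces $T^j(0)$. ∎

**Corollary 1 (Smoothed complexity).** *Perturb the input by Gaussian noise of any standard deviation $\sigma>0$, keeping symmetry and the zero diagonal for GW. For both solvers, the smoothed number of iterations, with the maximum taken over initializations, is at least $\exp(\Omega(n^{1/400}))$. For GW this remains true when both the unperturbed and, with high probability, the perturbed matrices are distance matrices.*

*Proof.* Perturb the zero matrices. For the last claim, perturb two equilateral spaces of side $10\sigma\sqrt{\log n}$. ∎

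### 3.3 Local minima that split mass

When the GW loss is concave, some permutation is optimal [4, 20], and every strict local minimizer is a permutation. The latter property fails for random metric spaces.

**Corollary 2.** *In the GW model, with probability $1-o(1)$, the loss has a strict local minimizer in the relative interior of an $r$-dimensional face.*

*Proof.* Take $W=-I$ and $\ell=\frac12\mathbf 1$. On the trap, $F$ is strictly concave and has an interior maximizer $P^*$. Hence $B(P^*,\cdot)$ is constant on the trap and strictly smaller at every other vertex.

Write $P=(1-s)P'+sQ$, where $P'$ lies in the trap and $Q$ is a convex combination of the other vertices. As $P\to P^*$ we have $s\to0$ and $P'\to P^*$. So near $P^*$ we get $F(P)\le F(P')-cs$ for some $c>0$. This is less than $F(P^*)$ unless $P=P^*$. ∎

## 4 Discussion and conclusion

Randomness of the data does not by itself make these solvers terminate quickly. A polynomial bound on exact termination must use the initialization or further structure in the input.

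The results have clear limits. The bad initialization depends on the data, as is usual in the smoothed analysis of local search, and the proof does not find it efficiently. Nothing is claimed about the default product coupling. The gains along the long runs are tiny, so a solver with a fixed tolerance would stop early, before reaching a stationary point. Finally, the statements are asymptotic, and the exponent $1/400$ was chosen to keep the estimates simple.

The main remaining question is whether BCD stops in polynomial time on Gaussian data when it starts from the product coupling.

## 5 Proofs of claims

### 5.1 Proof of Lemma 1: a slow quadratic

We maintain the properties $|\ell_i|<(W\mathbf 1)_i$ and $\mathbf 1^\top W\mathbf 1=h$. The first makes $\mathbf 1$ a fixed point of $T$, and the orbit of $0$ will end there. For $k=0$, take $W=1$ and $\ell=\frac12$.

For the induction, add three bits $a_1,a_2,a_3$ and put $s=a_1-3a_2+2a_3$. Let $W'$ be the matrix of the quadratic form
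$$(z+s\mathbf 1)^\top W(z+s\mathbf 1)+7h(a_1+a_2)^2+7h(a_2+a_3)^2,$$
and let $\ell'=(\ell,\ \frac12-h,\ -\frac12,\ -4h-\frac12)$.

The old coordinates of $\ell'+W'(z,a)$ are $\ell+W(z+s\mathbf 1)$. With $y=\mathbf 1^\top Wz+sh$, the three new coordinates are
$$\tfrac12-h+y+7h(a_1+a_2),\qquad-\tfrac12-3y+7h(a_1+2a_2+a_3),\qquad-4h-\tfrac12+2y+7h(a_2+a_3).$$

The integer $\mathbf 1^\top Wz$ lies in $[0,h]$ and equals $h$ only at $z=\mathbf 1$. So the new bits stay at $0$ while $z$ runs through its old orbit. Substitution then gives
$$(\mathbf 1,0,0,0)\to(\mathbf 1,1,0,0)\to(\mathbf 1,1,1,0)\to(0,1,1,1).$$
From then on $s=0$, the new bits stay at $1$, and $z$ repeats its old orbit. An orbit of length $t$ thus becomes one of length $2t+3$.

Finally, $W'\mathbf 1=(W\mathbf 1,15h,25h,16h)$. The maintained properties and the bound on the entries therefore hold with $57h$ in place of $h$. ∎

### 5.2 Proof of Theorem 1: the planted model

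> **Memo (Gaussian estimates [21, 22]).** Let $g$ be a standard Gaussian vector and $M$ a symmetric matrix.
>
> **(M1)** Hanson-Wright: $\mathbb P(|g^\top Mg-\operatorname{tr}M|>s)\le2\exp(-c\min\{s^2/\|M\|_F^2,\ s/\|M\|\})$.
>
> **(M2)** If $\|M\|\le1$ and $0\le\theta<\frac12$, then $\log\mathbb Ee^{\theta g^\top Mg}\le\theta\operatorname{tr}M+\theta^2\|M\|_F^2/(1-2\theta)$.
>
> **(M3)** A polynomial $Y(g)$ of degree at most 4 satisfies $\operatorname{Var}Y\le\mathbb E|\nabla Y|^2$ and $\mathbb P(|Y-\mathbb EY|>s\sqrt{\operatorname{Var}Y})\le Ce^{-c\sqrt s}$.
>
> **(M4)** A symmetric matrix of order at most $2n$, whose upper entries are independent, centered and bounded by $K$, has norm at most $CK\sqrt n$ with probability at least $1-e^{-n}$.

**Notation.** We identify symmetric matrices supported on the edges with vectors of $\mathbb R^N$, with Euclidean product $(\cdot,\cdot)$ and norm $|\cdot|$. For $\tau\in\mathfrak S$, put $(g^\tau)_{xy}=g_{\tau x,\tau y}$. This is an isometry of $\mathbb R^N$, and we use the same superscript for its action on subspaces and operators.

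We write $H_\Phi$ for the restriction of $H$ to the edges inside $\Phi\subset\Omega$, and $\circ$ for the entrywise product. The constants $c,C$ depend at most on $\varepsilon$, and $n$ is large.

Fix $\gamma<4$ with $\sqrt\gamma>\max\{1.8,\ 2(1-\varepsilon)\}$, and set
$$\rho^2=\frac{\gamma\log n}n,\quad t=0.98,\quad\eta=\rho^2-\frac{2t}n,\quad L=r^9,\quad m=rL\le n^{1/40},\quad\lambda=\frac{r^{14}}{\sqrt n},\quad\delta=6^{-2r}.$$

**The reference cube.** Choose $r$ disjoint directed cycles of length $L$ in $\Omega$. If $b=2$, the first $r/2$ lie in the first block and the others in the second. Let $\mathcal A$ be their union, $\mathcal B=\Omega\setminus\mathcal A$, and $x^+$ the successor of $x\in\mathcal A$. Put
$$\Delta_0=I,\qquad\Delta_j=\sum_{x\in\text{cycle }j}e_x(e_{x^+}-e_x)^\top,\qquad P(z)=I+\sum_{j=1}^rz_j\Delta_j .$$
This cube consists of all elements of $\mathcal P$ supported on the entries $(x,x)$ and $(x,x^+)$, so it is a face.

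Its coefficients are $q_{ij}=B(\Delta_i,\Delta_j)$ for $0\le i\le j\le r$, $j\ge1$. The targets are $q^*_{0j}=\ell_j$ and $q^*_{ij}=W_{ij}$. If $b=2$ we omit pairs of cycles in the same block, for which $q_{ij}=q^*_{ij}=0$. With $M_{ij}=\Delta_j(\kappa I+H)\Delta_i^\top$, we have
$$q_{ij}=\beta_{ij}+(G,v_{ij}),\qquad\beta_{ij}=\kappa\operatorname{tr}M_{ij},$$
where $v_{ij}$ is the restriction of $M_{ij}+M_{ij}^\top$ to the edges. Let $V$ be the span of the $v_{ij}$, so that $\dim V\le r^2$.

For $x,y$ in the same block, the *star* $u_{xy}\in\mathbb R^N$ has value $H_{yk}$ on each edge $\{x,k\}$ with $k\in\mathcal B$, and is zero elsewhere. We also put
$$c_x(\tau)=\sum_kH_{xk}H_{\tau x,\tau k}.$$

**Lemma 2 (Regular matrices).** *With probability $1-o(1)$, $H$ is* regular, *meaning that:*

- **(R1)** $\max|H_{xy}|\le\log n$, and $\left|\sum_{k\in\mathcal B}H_{yk}H_{y'k}-n1_{y=y'}\right|\le\sqrt n\log n$ for all $y,y'$.
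- **(R2)** $\|H\circ H-\mathbb E(H\circ H)\|\le n^{0.6}$.
- **(R3)** For every $\varphi\in\mathfrak S$, with $K$ its set of non-fixed points, $\left|\sum_{x\ne x'\in K}H_{\varphi x,x'}H_{\varphi x',x}\right|\le|K|n^{0.6}$.
- **(R4)** For every $\tau\in\mathfrak S$, $\sum_{x:\tau x\ne x}c_x(\tau)^2\le n^2\log^3n$.
- **(R5)** $|v_{ij}|\ge L/2$ whenever $i\ge1$.

*Proof.* (R1) follows from Gaussian tails and (M1). (R2) follows from (M4) after truncating the entries of $H$ at $\log n$.

The quadratic form in (R3) has mean zero, because $\{\varphi x,x'\}\ne\{\varphi x',x\}$. Its Frobenius norm is $O(|K|)$ and its operator norm is $O(1)$. By (M1) it violates the bound with probability at most $2e^{-c|K|n^{0.2}}$. At most $(bn)^k$ permutations move $k$ points, so a union bound applies.

For (R4), let $\alpha$ be a unit vector supported on the non-fixed points. The form $\sum_x\alpha_xc_x(\tau)$ has mean and Frobenius norm $O(\sqrt n)$, and operator norm $O(1)$. Apply (M1) with $s=Cn\log n$, and take a union bound over $\tau$ and over a $\frac12$-net of at most $5^{bn}$ vectors $\alpha$.

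For (R5), choose $\lfloor L/2\rfloor$ disjoint pairs $\{x,x^+\}$ in each cycle. Two different such pairs give the entry $H_{x^+y^+}-H_{x^+y}-H_{xy^+}+H_{xy}$ of $M_{ij}$. Hence $v_{ij}$ has at least $L^2/9$ independent centered Gaussian coordinates of variance at least 4, and (M1) concludes. ∎

From now on $H$ is regular. For $i\ge1$, the vectors $v_{ij}$ have disjoint supports on the edges inside $\mathcal A$, and their entries are $O(r)$. Moreover,
$$v_{0j}=\sum_{x\in\text{cycle }j}(u_{xx^+}-u_{xx})+\big(\text{a vector with entries }O(r)\text{ on the edges inside }\mathcal A\big).$$
The sums have disjoint supports for different $j$, and squared norm $(2+o(1))Ln$. So the Gram matrix of the normalized $v_{ij}$ is $I+o(1)$ in operator norm. Each edge lies in at most three of their supports, which gives
$$|v_e|\le Cr|v|/L\qquad\text{for all }v\in V\text{ and all edges }e\text{ inside }\mathcal A.\tag{1}$$

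**The mean.** Let $\omega\in V$ solve $\beta_{ij}+(\omega,v_{ij})=q^*_{ij}$ for all $i,j$. At most $2r$ of the $\beta_{ij}$ are non-zero, and they are $O(Lr^2)$. Therefore $|\omega|^2\le Cr^5$. Define
$$\mu=\rho H_{\mathcal B}+\nu,\qquad\nu=\lambda\sum_{x\in\mathcal A}(u_{xx}+u_{xx^+})+\omega .$$
Then $|\nu|^2\le Cr^{38}\le Cn^{0.095}$. The vector $\mu-\omega$ is orthogonal to $V$, because $|u_{xx^+}|^2-|u_{xx}|^2$ sums to zero around each cycle. Thus $G=\mu$ gives exactly the target coefficients.

**The covariance.** Let $U$ have columns $u_{xx}$, $x\in\mathcal B$, and let $\bar U$ be obtained by subtracting their average from each column. Let $\Pi$ be the orthogonal projector on $V$. Define
$$A_0=\eta I+\frac tn\bar U\bar U^\top,\qquad A=A_0+(1-\eta-\delta)\Pi .$$

The off-diagonal part of $U^\top U$ is the restriction of $H\circ H$ to $\mathcal B$. The form $\mathbb E(H\circ H)$ is non-positive on vectors of sum zero. So (R1) and (R2) give $\|\bar U\|^2\le(1+o(1))n$, and $A_0\preceq0.99I$. The columns of $U$ are orthogonal to $V$. Hence $A=(1-\delta)I$ on $V$, and $A=A_0$ on $V^\perp$.

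The *planted law* of $G$ given $H$ is $\mathcal N(\mu,I-A)$.

### 5.3 Proof of Theorem 1: the planted cube is a trap

Let $\mathcal S$ be the set of $G$ with the following four properties.

- **(S1)** The reference cube is a trap.
- **(S2)** $|q_{ij}-q^*_{ij}|\le5^{-r}$ for all $i,j$.
- **(S3)** $(G,H)\ge(1-n^{-0.1})\rho N$.
- **(S4)** $(G-\mu,\rho H_\Phi)\le|\Phi|\log^{2/3}n$ for all $\Phi\subset\Omega$.

**Lemma 3.** *The planted law gives $\mathcal S$ probability $1-o(1)$, uniformly over regular $H$.*

*Proof.* Write $G=\mu+\xi$. The covariance of $\xi$ is at most $I$.

For (S2), the error $(\xi,v_{ij})$ has standard deviation $\sqrt\delta\,|v_{ij}|\le n6^{-r}$.

For (S3), (R1) gives $|H_{\mathcal B}|^2=N(1+O(n^{-0.4}))$. The terms $(\nu,H)$ and $(\xi,H)$ are $O(n^{1.05})$ with high probability.

For (S4), let $|\Phi|=f\ge1$. By (R2), $|H_\Phi|^2\le f^2+fn^{0.6}$, and so
$$\rho^2|H_\Phi|^2\le\frac{Cf\log n}{\log(ebn/f)}.$$
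The failure probability for $\Phi$ is thus at most $\exp(-cf\log(ebn/f)\log^{1/3}n)$. There are at most $(ebn/f)^f$ such sets, so a union bound applies.

It remains to prove (S1). Put $\Lambda=\sqrt{n\log n}$. With probability $1-o(1)$:

- (a) $\max_e|\xi_e|\le\log n$, and $|(\xi,u_{xy})|\le3\Lambda$ for all $x,y$.
- (b) $|(\xi,u_{xx})|\le\Lambda/4$ for all $x\in\mathcal B$.
- (c) $\sum_{x\in K}(\xi,u_{x,\varphi x})\le1.5|K|\Lambda$ for every $\varphi\in\mathfrak S$ whose set $K$ of non-fixed points lies in $\mathcal B$.

Item (a) is a Gaussian tail bound. For (b), the $x$-th coordinate of $\bar U^\top u_{xx}$ is $(1-2/|\mathcal B|)|u_{xx}|^2$. The variance of $(\xi,u_{xx})$ is therefore at most $(1-t+o(1))n$, and each $x$ fails with probability at most $n^{-1.5}$. For (c), (R1) and (R3) bound the variance of the sum by $(1+o(1))|K|n$. The total failure probability is then at most $\sum_{k\ge2}(bn)^kn^{-1.1k}=o(1)$.

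Let $\Gamma=(\kappa I+G)P(z)(\kappa I+H)$, so that $B(P(z),Q)=\langle\Gamma,Q\rangle$. The entries of $G$ are $O(r^3)$, and $P(z)$ differs from $I$ only on $\mathcal A$. Hence, uniformly in $z$,
$$\Gamma_{xy}=(G,u_{xy})+O(mr^4)=(G,u_{xy})+o(\sqrt n).$$
By (R1), (a) and the definition of $\mu$,
$$\Gamma_{xy}=\begin{cases}\sqrt\gamma\,\Lambda\,1_{y=x}+(\xi,u_{xy})+o(\Lambda),&x\in\mathcal B,\\[2pt] r^{14}\sqrt n\;1_{y\in\{x,x^+\}}+O(r^3\sqrt n),&x\in\mathcal A.\end{cases}$$
By (b) and (c), a permutation of $\mathcal B$ that moves $k$ points loses at least $0.04k\Lambda$ against the identity.

Let $Q$ be a vertex of $\mathcal P$. Suppose first that it sends some $x\in\mathcal A$ outside $\{x,x^+\}$. On the rows of $\mathcal A$, it loses at least $(r^{14}-Cr^{13})\sqrt n$ against $I$. On the rows of $\mathcal B$, it becomes a block-preserving permutation of $\mathcal B$ after changing at most $m$ rows, so it gains at most $O(m\Lambda)$. Thus $Q$ is not a maximizer.

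Otherwise $Q$ fixes or shifts each whole cycle, and permutes $\mathcal B$. It can then be a maximizer only if it fixes $\mathcal B$ pointwise, in which case it belongs to the cube. ∎

### 5.4 Proof of Theorem 1: overlap of two Gaussian laws

**Lemma 4.** *Let $0\preceq A_i\prec I$ for $i=1,2$, and let $\mathcal L_i$ be the density of $\mathcal N(\mu_i,I-A_i)$ with respect to $\mathcal N(0,I)$. Put $s=\|A_1^{1/2}A_2^{1/2}\|$ and $D=\det(I-A_1A_2)^{-1/2}$. For standard Gaussian $G$,*
$$\mathbb E[\mathcal L_1\mathcal L_2]\le D\exp\Big((\mu_1,\mu_2)-\frac{(\mu_2,A_1\mu_2)+(\mu_1,A_2\mu_1)}{2(1+s)}\Big).\tag{2}$$
*Moreover, for every vector $\zeta$ and every real $\theta$,*
$$\mathbb E\big[1_{(G-\mu_1,\zeta)\le\theta}\,\mathcal L_1\mathcal L_2\big]\le D\exp\big(\theta+(\mu_1,\mu_2)-(\zeta,\mu_2)+|\zeta|^2/2\big).\tag{3}$$

*Proof.* We have $\mathcal L_i(g)=e^{(\mu_i,g)-|\mu_i|^2/2}\psi_i(g-\mu_i)$, where $\psi_i(x)$ is $(2\pi)^{N/2}$ times the density at $0$ of $\mathcal N(A_i^{1/2}x,I-A_i)$.

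It follows that $\mathbb E[\psi_1(G+a_1)\psi_2(G+a_2)]$ is $(2\pi)^N$ times the density at $0$ of the Gaussian vector with mean and covariance
$$w=(A_1^{1/2}a_1,\ A_2^{1/2}a_2),\qquad\Sigma=\begin{pmatrix}I&A_1^{1/2}A_2^{1/2}\\A_2^{1/2}A_1^{1/2}&I\end{pmatrix}.$$
This quantity equals $De^{-w^\top\Sigma^{-1}w/2}$, and $\Sigma\preceq(1+s)I$. Translating $G$ by $\mu_1+\mu_2$ gives (2).

For (3), bound the indicator by $e^{\theta-(G-\mu_1,\zeta)}$, translate $G$ by $\mu_1+\mu_2-\zeta$, and use $w^\top\Sigma^{-1}w\ge0$. ∎

### 5.5 Proof of Theorem 1: the second moment

Now $G$ and $H$ are independent standard Gaussians. For regular $H$, let $\mathcal L$ and $\mathcal L^\tau$ be the densities of $\mathcal N(\mu,I-A)$ and $\mathcal N(\mu^\tau,I-A^\tau)$ with respect to $\mathcal N(0,I)$. Put
$$I_\tau=\mathbb E_G[1_{\mathcal S}\,\mathcal L\,\mathcal L^\tau],$$
and $I_\tau=0$ if $H$ is not regular.

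**Lemma 5.** *For $\tau$ uniform in $\mathfrak S$, we have $\mathbb E_{\tau,H}I_\tau\le1+o(1)$.*

*Proof.* We use Lemma 4 with $A_1=A$ and $A_2=A^\tau$. Let $\Phi$ be the set of fixed points of $\tau$, and write $f=|\Phi|$ and $c_x=c_x(\tau)$.

**Step 1: a bound for every $\tau$.** The squared singular values of $A^{1/2}(A^\tau)^{1/2}$ are at most $1-\delta$, and all but $r^2$ of them are at most $0.99$. Their sum is $\operatorname{tr}(AA^\tau)\le\operatorname{tr}(A_0A_0^\tau)+2r^2$. Hence
$$\log D\le Cr^3+C\operatorname{tr}(A_0A_0^\tau).\tag{4}$$

A column of $U$ and a column of $U^\tau$ with the same center $x$ have product $c_x+O(m\log^2n)$. If their centers $x,x'$ differ, the product is $(H\circ H^\tau)_{xx'}$ when both lie in $\mathcal B\cap\tau^{-1}\mathcal B$, and zero otherwise. Centering does not increase the Frobenius norm, so
$$\operatorname{tr}(A_0A_0^\tau)\le\eta^2N+2\eta tbn+o(1)+\frac{t^2}{n^2}\Big[\sum_x(|c_x|+Cm\log^2n)^2+\|H\circ H^\tau\|_F^2\Big].\tag{5}$$
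By (R1), (R4) and the bound $|c_x|\le2n$ on $\Phi$, we obtain $\log D\le C(r^3+f)$.

The vector $\mu-\rho H$ has squared norm $O(r^{38})$ and is supported on the edges meeting $\mathcal A$. On these edges, any relabeling of $\rho H$ has squared norm $O(m\log^3n)$. Since $H^\tau=H$ inside $\Phi$,
$$(\mu,\mu^\tau)=\rho^2(H,H^\tau)+O(r^{38}),\qquad(\rho H_\Phi,\mu^\tau)=\rho^2|H_\Phi|^2+O(r^{38}).$$
Using (S4) and (3) with $\zeta=\rho H_\Phi$ gives
$$I_\tau\le\exp\Big(\rho^2(H,H^\tau)-\tfrac12\rho^2|H_\Phi|^2+Cf\log^{2/3}n+Cn^{0.095}\Big).\tag{6}$$

**Step 2: many fixed points.** Suppose that $f>n^{0.1}$, and let $f_i$ be the number of fixed points in block $i$. There are at most $\frac12\sum_if_i^2$ edges inside $\Phi$, and $\tau$ fixes at most $n$ other edges. The form $(H,H^\tau)-\frac12|H_\Phi|^2$ therefore has trace at most $\frac14\sum_if_i^2+n$, and its operator norm is at most 1.

By (M2), and because $(\log x)/x$ decreases for $x\ge3$,
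$$\log\mathbb E_HI_\tau\le\frac\gamma4\sum_if_i\log f_i+o(f\log n).$$
The probability of the values $(f_i)$ is at most $\prod_i1/f_i!$. Since $\gamma<4$, each choice of $(f_i)$ contributes at most $e^{-cf\log n}$. The total is $o(1)$.

**Step 3: negligible events.** From now on $f\le n^{0.1}$. By (6) and (M2), $\mathbb E_HI_\tau^2\le\exp(n^{0.11})$. By Cauchy-Schwarz, we may discard any event in $(\tau,H)$ of probability $O(\exp(-n^{0.15}))$.

A uniform permutation has at least $j$ two-cycles with probability at most $1/j!$. So we may assume that $\tau$ has at most $n^{0.15}$ two-cycles. It then fixes $O(n^{0.2})$ edges, and $\tau^2$ fixes $O(n)$ edges. The symmetric matrix of the form $(H,H^\tau)$ thus has trace $O(n^{0.2})$ and squared Frobenius norm $N/2+O(n)$. By (M2),
$$\log\mathbb E_He^{\rho^2(H,H^\tau)}\le\rho^4N/2+o(1).\tag{7}$$

We may also assume the following.

- **(C1)** $|(H,H^\tau)|\le n^{1.1}$, and $|\sum_kH_{yk}H_{y',\tau k}|\le n^{0.6}$ for all $y,y'$.
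- **(C2)** $\|H\circ H^\tau\|\le n^{0.6}$.
- **(C3)** Both $\sum_xc_x^2$ and $\|H\circ H^\tau\|_F^2$ equal $bn^2+O(n^{1.9})$.

Indeed, the forms in (C1) have means $O(n^{0.2})$, so (M1) bounds their failure probability by $Ce^{-cn^{0.2}}$.

For (C2), the fixed edges contribute at most $(f+1)\log^2n$ to the norm. Color the other edges with three colors so that $e$ and $\tau e$ always differ. Within one color, the pairs $\{e,\tau e\}$ are disjoint. After truncation at $\log n$, the products $H_eH_{\tau e}$ of one color are independent, centered and bounded by $\log^2n$. So (M4) applies.

For (C3), suppose that $\tau x\ne x$. After deleting at most two terms, $c_x$ is a sum of $n+O(1)$ products of distinct independent Gaussians. Thus $\mathbb Ec_x^2=n+O(\sqrt n)$. For every $x$ we also have $\mathbb Ec_x^4=O(n^2)$. It follows that $\sum_xc_x^2$ has mean $bn^2+O(n^{3/2})$.

Each partial derivative of $\sum_xc_x^2$ is a sum of four terms of the form $2c_xH_e$, so its variance is $O(n^3)$. Similarly, $\|H\circ H^\tau\|_F^2$ has mean $bn^2+O(n)$ and variance $O(n^2)$. Now (M3) bounds the failure probability by $Ce^{-cn^{0.2}}$.

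**Step 4: the edges meeting $\mathcal A$.** Let $\mathcal W$ be spanned by the vectors $u_{xy}/\sqrt n$ with $x,y\in\mathcal A$, together with the coordinate vectors of the edges inside $\mathcal A$. It contains $V$ and $\nu$. By (R1), these at most $2m^2$ generators have Gram matrix $I+o(1)$. The coefficients of any $w\in\mathcal W$ therefore have $\ell^1$ norm at most $Cm|w|$.

Write $w_{\mathcal A}$ for the restriction of $w$ to the edges inside $\mathcal A$. For $w,w'\in\mathcal W$, we claim that
$$\big|(w',w^\tau)-(w'_{\mathcal A},(w_{\mathcal A})^\tau)\big|\le n^{-1/3}|w||w'|,\qquad|(H_{\mathcal B},w^\tau)|\le n^{1/6}|w|,\qquad|U^\top w^\tau|\le n^{1/6}|w|.\tag{8}$$

By (C1), a star and a relabeled star have product $O(n^{0.6})$ if their centers coincide, and at most $\log^2n$ otherwise. The product of $H_{\mathcal B}$ with a relabeled star is also $O(n^{0.6})$. The product of a star, or of $H_{\mathcal B}$, with a coordinate vector is at most $\log n$. This proves the first two bounds, with the factors $Cm^2n^{-0.4}$ and $Cmn^{0.1}$.

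For the third bound, the at most $m$ coordinates with $x\in\tau^{-1}\mathcal A$ are each $O(mn^{0.1}|w|)$. Any other $x$ meets at most $m$ edges of the support of $w^\tau$. By Cauchy-Schwarz, the squares of these other coordinates sum to at most $2m\log^2n\,|w|^2$. This proves (8). The same bounds hold with $\tau^{-1}$ in place of $\tau$.

By (C1), $(H_{\mathcal B},(H_{\mathcal B})^\tau)=(H,H^\tau)+O(mn^{0.6})$. Together with (8), this gives
$$(\mu,\mu^\tau)=\rho^2(H,H^\tau)+(\omega_{\mathcal A},(\omega_{\mathcal A})^\tau)+o(1).\tag{9}$$
From (5) and (C3),
$$\operatorname{tr}(A_0A_0^\tau)\le\eta^2N+2\eta tbn+2bt^2+o(1)=O(\log^2n).\tag{10}$$

Combining (2), (4), (9), (10) and $|\omega|^2\le Cr^5$ gives $I_\tau\le\exp(\rho^2(H,H^\tau)+Cr^5)$. The event $|\mathcal A\cap\tau^{-1}\mathcal A|\ge r^5$ has probability at most $(m^2/n)^{r^5}$. By (7), it contributes $o(1)$, and we discard it.

**Step 5: the exact cancellation.** At most $r^{10}$ edges now lie inside both $\mathcal A$ and $\tau^{-1}\mathcal A$. By (1),
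$$|(v'_{\mathcal A},(v_{\mathcal A})^\tau)|\le Cr^{-6}|v||v'|\qquad(v,v'\in V).$$
So the second term of (9) is $O(1/r)$, and (8) gives $\|\Pi\Pi^\tau\|=O(r^{-6})$.

Write $A=RR^\top$ with $R=[\sqrt\eta\,I,\ \sqrt{t/n}\,\bar U,\ \sqrt{1-\eta-\delta}\,\Pi]$, so that $s=\|R^\top R^\tau\|$. The blocks of $R^\top R^\tau$ have the following norms:

- $O(\rho)$ for those involving $\sqrt\eta\,I$;
- $O(n^{-0.4})$ between $\bar U$ and $\bar U^\tau$, by (C1), (C2) and the description of $U^\top U^\tau$ in Step 1;
- $O(n^{-1/3})$ between $\bar U$ and $\Pi^\tau$, and symmetrically, by (8);
- $O(r^{-6})$ between $\Pi$ and $\Pi^\tau$.

Thus $s=O(r^{-6})$. The blocks involving a projector have rank at most $r^2$, so they add only $o(1)$ to $\operatorname{tr}(AA^\tau)=\|R^\top R^\tau\|_F^2$. By (10),
$$\log D\le\frac{\operatorname{tr}(AA^\tau)}{2(1-s^2)}\le\frac{\eta^2N}2+\eta tbn+bt^2+o(1).\tag{11}$$

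By (C1) and (8), the vector $U^\top\mu^\tau$ is within distance $O(n^{1/4})$ of $(\rho c_x)_{x\in\mathcal B}$. Centering moves it by a further $O(n^{1/4})$, because $\sum_xc_x=2(H,H^\tau)=O(n^{1.1})$. So (C3) gives $|\bar U^\top\mu^\tau|^2=b\rho^2n^2(1+O(n^{-0.1}))$. Also $|\mu|^2\ge\rho^2|H_{\mathcal B}|^2$. Therefore
$$(\mu^\tau,A\mu^\tau)\ge\eta\rho^2N+tb\rho^2n-o(1),\tag{12}$$
and the same bound holds for $(\mu,A^\tau\mu)$.

The right side of (12) is $O(\log^2n)$, so dividing it by $1+s$ changes it by $o(1)$. Insert (9), (11) and (12) into (2), and integrate over $H$ using (7). The logarithm of the remaining contribution is at most
$$\frac N2(\eta-\rho^2)^2+tbn(\eta-\rho^2)+bt^2+o(1).$$
Since $\eta-\rho^2=-2t/n$ and $N=bn^2/2+O(n)$, this equals $bt^2-2bt^2+bt^2+o(1)=o(1)$. ∎

### 5.6 Proof of Theorem 1: conclusion

Define
$$Z=\frac1{|\mathfrak S|}\sum_{\pi\in\mathfrak S}(1_{\mathcal S}\mathcal L)(G^\pi)$$
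if $H$ is regular, and $Z=0$ otherwise. Lemmas 2 and 3 give $\mathbb EZ=1-o(1)$. Lemma 5 and the invariance of the law of $G$ give $\mathbb EZ^2\le\mathbb E_{\tau,H}I_\tau\le1+o(1)$. Hence
$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}=1-o(1).$$

When $Z>0$, some relabeling $G^\pi$ lies in $\mathcal S$. Relabeling $G$ only permutes the rows of the couplings. The corresponding image of the reference cube is therefore a trap for $(G,H)$, and (S2) gives the first claim.

At the vertex associated with $\varphi\in\mathfrak S$, we have $F=\kappa^2bn+2(G,H^\varphi)$. A Gaussian union bound, conditional on $H$, shows that with probability $1-o(1)$
$$\max_\varphi\,(G,H^\varphi)\le(1+o(1))\sqrt{2N\log|\mathfrak S|}=(1+o(1))\,bn^{3/2}\sqrt{\log n}.$$
By (S3), the corresponding value at the base of the trap is at least $(\sqrt\gamma/2-o(1))\,bn^{3/2}\sqrt{\log n}$. Since $\sqrt\gamma/2>1-\varepsilon$, the second claim follows. All estimates were uniform in $\ell$, $W$ and $\kappa$. ∎
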